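# Negative Transfer in Adversarially Robust Multitask Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that learns a linear quadratic regulator alone incurs regret of order $\sqrt{dT}$, where $d=d_u^2d_x$. Fallah, Toso and Anderson bound the regret of $M$ collaborating systems by $\sqrt{dT/M}$, an adversarial term, and a term $\epsilon^2T$ caused by heterogeneity. We determine how far the last term can be improved when $\epsilon$ is unknown. We give a necessary and a matching sufficient condition for a protocol to have regret $R$ on homogeneous fleets while keeping the $s$-th largest regret in every fleet below a target $H_s$, for all $s$ at once. In particular, when $M\gg d$, every protocol with the rate $\sqrt{dT/M}$ gives some honest system regret of order $\sqrt{MT}$. If it tolerates $f$ adversaries, it gives this regret to at least $f/2$ honest systems, in a fleet that contains no adversary. A protocol that never does worse than learning alone stops benefiting from collaboration at $M\asymp d$.

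## 1 Introduction

An adaptive controller pays for the data from which it learns. In the linear quadratic regulator (LQR) with $d_x$ states and $d_u$ inputs, the best balance between exploration and control gives regret of order $\sqrt{dT}$ over $T$ steps, where $d=d_u^2d_x$ [2].

Similar systems can share the cost of exploration. Fallah, Toso and Anderson [1] consider a cluster of $m$ honest and $f$ adversarial systems. Up to logarithmic and system-dependent factors, and apart from clustering and start-up terms, their regret bound is
$$\sqrt{dT\,(1/m+\lambda^2d_x)}+(1+\lambda)^2\epsilon^2T .$$
Here $\lambda\asymp f/m$ is the resilience coefficient of the aggregation rule, and $\epsilon$ is the diameter of the set of honest models. They list reducing the last term as future work.

If $\epsilon$ were known, the systems could decide at the outset whether to pool their data or learn alone. The algorithm of [1] is not given $\epsilon$. The natural goal is therefore to keep its rate on homogeneous fleets and fall back to $\sqrt{dT}$ on all others. We show that this is impossible in large fleets, and we characterize the guarantees that are possible.

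**Theorem 1 (Informal).** *Let $R$ lie between the homogeneous rate of [1] and $\sqrt{dT}/\log^2(2M)$, where $M=m+f$. Let $H_1\ge\dots\ge H_M\ge\sqrt{dT}$. There is a protocol that tolerates $f$ adversaries, has regret $R$ on homogeneous fleets, and keeps the $s$-th largest regret below $H_s$ in every fleet, if and only if*
$$R\ \gtrsim\ \underbrace{\sqrt d\,T\sum_{s=1}^M\frac1{s^2H_s}}_{\text{cost of detecting heterogeneity}}\ +\ \underbrace{\frac{\sqrt d\,T}{H_{f+1}}}_{\text{cost of distrusting reports}} .$$
*The equivalence holds up to constant factors in the regrets and a factor of two in the index $f+1$.*

The sum reflects that a group of $s$ outliers can be detected by inspecting a $1/s$ fraction of the fleet, and that inspections aimed at different group sizes must be paid for separately. The second term reflects that a group of at most $f$ outliers looks like a group of liars. Its members can be protected only if every system inspects itself.

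### 1.1 Contributions

- **Lower bound.** We prove the necessity in Theorem 1 for all protocols, with unrestricted inputs and communication. It holds around every stabilizable model with an invertible state matrix (Theorem 2).
- **Matching protocol.** We add self-checks and random audits to resilient aggregation and obtain sufficiency, with no logarithmic factors in $T$ (Theorem 3).
- **Consequences.** At the rate $\sqrt{dT/M}$, with $M\gg d$ and $f^2\log(2M)\le M$, the optimal heterogeneity term is $\min\{\epsilon^2T,\sqrt{MT}\}$. The optimal guarantee for the $s$-th worst system drops from $\sqrt{MT}$ to $\max\{\sqrt{dT},\sqrt{MT}/s\}$ as $s$ passes from about $f/2$ to about $2f$ (Corollary 1).

### 1.2 Related Work

Single-system lower bounds appear in [2, 3] and, for structured models, in [4]. We use the perturbation family of Simchowitz and Foster [2]. Multitask regret bounds under a shared representation are given in [5]. Lee, Rantzer and Matni [6] obtain a linear bias term from misspecified prior knowledge, and ask whether switching to learning from scratch can remove it while retaining the benefit of that knowledge. Our results answer the corresponding question for pooled estimates.

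When data are given in advance, one can adapt to unknown heterogeneity while essentially retaining the single-task rate [7, 8]. A related result holds for federated stochastic approximation [9]. The limits on adaptation in [10, 11] concern which sources are useful. The obstacle here is different: the data that would reveal an outlier cost regret.

The closest trade-offs are Lattimore's Pareto frontier for bandits [12] and the frontier for linear bandits with a hint [13]. Our inequality $RH_1\gtrsim\sqrt d\,T$ is a control analogue of these, and [13] also verifies a hint along random directions. Both concern one learner. We know of no earlier characterization of how harm must be distributed over a fleet, or of its dependence on the number of tolerated adversaries.

We also borrow minimum-diameter averaging [14], Hutchinson's trace estimator [15], Levin's multiscale sampling strategy (see [16]), mixture priors from minimax testing [17], and the majority-ball argument (see [18]).

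| Work | Homogeneous fleets | Worst system under unknown heterogeneity |
|---|---|---|
| Learning alone [2] | $\widetilde O(\sqrt{dT})$ | $\widetilde O(\sqrt{dT})$ |
| Fallah, Toso and Anderson [1] | $\widetilde O(\sqrt{dT/M})$ | $\widetilde O(\sqrt{dT/M}+\epsilon^2T)$ |
| **This work**, full speed-up | $O(\sqrt{dT/M})$ | $\Theta(\sqrt{MT})$ |
| **This work**, no negative transfer | $\Theta(\sqrt T)$ | $O(\sqrt{dT})$ |

*Table 1: Regret when $M\gg d$ and $f$ is constant.*

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Throughout,
$$S=\sqrt{dT},\qquad \Phi=\sqrt d\,T .$$
Positive constants $c,C$ may change from line to line. They depend only on the quantity $\Psi$ defined below, and not on the dimensions.

## 2 Problem Setup

There are $M\ge2$ systems and a known integer $0\le f<M/2$. Put $m=M-f$. An unknown set $\mathcal H$ of at least $m$ systems is honest. For $i\in\mathcal H$,
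$$x^{(i)}_{t+1}=A^{(i)}x^{(i)}_t+B^{(i)}u^{(i)}_t+w^{(i)}_t,\qquad x_1^{(i)}=0,$$
with independent noises $w_t^{(i)}\sim\mathcal N(0,I)$. We write $\Theta^{(i)}=[A^{(i)}\ B^{(i)}]$. The stage cost is $c_t=x_t^\top Qx_t+\|u_t\|^2$, where $Q\succeq I$.

### 2.1 Certainty-Equivalent Linear Quadratic Control

Let $P(\Theta)$ be the stabilizing solution of the Riccati equation, and let $K(\Theta)=-(I+B^\top PB)^{-1}B^\top PA$. The expected regret of system $i$ is
$$\mathcal R^{(i)}=\mathbb E\sum_{t=1}^Tc_t^{(i)}-T\operatorname{tr}P(\Theta^{(i)}).$$

We study one cluster with an initial model estimate.

**Assumption 1.** A stabilizable model $\Theta_\circ=[A_\circ\ B_\circ]$ with invertible $A_\circ$ is known. All honest models lie in $\mathcal C=\{\Theta:\|\Theta-\Theta_\circ\|_F\le r_\circ\}$, where $r_\circ\in(0,1/2]$ is a fixed radius small enough for Lemma 2.

Write $P_\circ=P(\Theta_\circ)$, $K_\circ=K(\Theta_\circ)$ and $\Psi=\max\{\|A_\circ\|,\|A_\circ^{-1}\|,\|B_\circ\|,\|P_\circ\|\}$. For example, $A_\circ=I/2$, $\|B_\circ\|\le1$ and $Q=I$ give $\Psi=2$ in all dimensions.

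**Assumption 2.** The horizon is known and $T\ge\max\{T_0,M^6\}$, where $T_0$ is sufficiently large in terms of $(\Theta_\circ,Q,r_\circ)$.

Both assumptions are in force throughout.

### 2.2 Multitask Protocols and Adversarial Systems

A *protocol* prescribes causal, possibly randomized, inputs and messages. Between time steps, the systems may exchange any finite number of messages with a trusted server. The set $\mathcal H$ is fixed before the run. The other systems may send arbitrary messages based on the entire past, but they cannot foresee future noises or random choices.

An *instance* consists of $\mathcal H$, the honest models, and a strategy for the adversaries. Its heterogeneity is
$$\epsilon=\max_{i,j\in\mathcal H}\|\Theta^{(i)}-\Theta^{(j)}\|_F ,$$
which the protocol does not know. Let $\mathcal R_{[s]}$ be the $s$-th largest of the numbers $\mathcal R^{(i)}$, $i\in\mathcal H$.

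**Definition 1.** A protocol is *$R$-efficient* if $\mathcal R_{[1]}\le R$ on every instance with $\epsilon=0$. A *profile* is a sequence $\infty\ge H_1\ge\dots\ge H_M\ge S$, extended by $H_s=H_M$ for $s>M$. Its *price* at index $k$ is
$$\Gamma_k(H)=\Phi\Big(\frac1{H_k}+\sum_{s=1}^M\frac1{s^2H_s}\Big).$$

> **Goal.** Determine the pairs $(R,H)$ for which an $R$-efficient protocol can guarantee $\mathcal R_{[s]}\le H_s$ for every $s$ on every instance.

We describe identification first in an idealized *probe model*. A probe $v\in\mathbb R^{d_u}$ of system $i$ has energy $\|v\|^2$ and returns $B^{(i)}v+\xi$, with fresh noise $\xi\sim\mathcal N(0,I)$. Let $\nu=12800$; we do not optimize constants. The following subroutines use a pooled estimate $\bar B$, computed in Algorithm 1.

- $\mathtt{Estimate}(E)$. Probe $\sqrt{E/d_u}$ times each coordinate vector and rescale the answers. This gives $B^{(i)}$ plus independent $\mathcal N(0,d_u/E)$ entries. The energy is $E$ and the mean squared Frobenius error is $d/E$.
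- $\mathtt{Test}(h)$. Make $\nu$ probes $v=(\sqrt{d_x}\,T/h)^{1/2}g$, with independent uniform $g\in\{\pm1\}^{d_u}$. For each answer $y$, compute $(h/\sqrt{d_x})(\|y-\bar Bv\|^2-d_x)$. The test is positive if the average exceeds $2h$. Its energy is $\nu\Phi/h$.
- $\mathtt{Confirm}(\text{trial},L)$. Repeat the trial up to $L$ times. After the $j$-th repetition, return NO if at most $j/2$ were positive. If this never happens, return YES.
- $\mathtt{Poll}(s,h)$. The server selects each system independently with probability $\nu/s$. Selected systems run $\mathtt{Confirm}(\mathtt{Test}(h),L_1)$, where $L_1=\lceil\log_2(2M)\rceil$. The poll is positive if at least $0.7\nu$ of them report YES.

**Algorithm 1: Audited System Identification.** The inputs are $R$ and $H$. Put $s_0=\max\{2f+1,\nu\}$ and $L_0=\lceil\log_2(2S/R)\rceil$. The index $k$ ranges over $0,\dots,\lceil\log_2T\rceil$. Calls with infinite tolerance are skipped. Projections are onto the Frobenius ball of radius $r_\circ$ about $B_\circ$.

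1. If $R\ge S$ or $s_0>m/2$, every system *leaves the pool*, and we go to step 5.
2. *Pool.* Each system reports $\mathtt{Estimate}(R)$. The server averages a set of $m$ reports of minimum Frobenius diameter and broadcasts the projection $\bar B$ of this average.
3. *Self-check.* For each $k$, each system runs $\mathtt{Confirm}(\mathtt{Test}(2^kH_{s_0}),k+L_0)$. It leaves the pool if any answer is YES.
4. *Audit.* For each $k$ and each $s\in\{s_0,2s_0,4s_0,\dots\}$ with $s\le m/2$, the server runs $\mathtt{Confirm}(\mathtt{Poll}(s,2^kH_{8s}),k+L_1)$. If any answer is YES, every system leaves the pool.
5. A system that left takes $\widehat B^{(i)}$ to be the projection of a fresh $\mathtt{Estimate}(S)$. The others take $\widehat B^{(i)}=\bar B$.

**Algorithm 2: Multitask Certainty-Equivalent Control.** Each honest system proceeds as follows.

1. For $\lceil T^{0.4}\rceil$ steps, play $u_t=K_\circ x_t+g_t$ with $g_t\sim\mathcal N(0,I)$. Let $\Theta_1$ be the least-squares estimate projected onto $\mathcal C$, and put $K_1=K(\Theta_1)$.
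2. For $\lceil T^{0.8}\rceil$ steps, play $u_t=K_1x_t$. Let $\widehat F$ be the least-squares estimate of $F_1=A+BK_1$, projected onto $\{A'+B'K_1:[A'\ B']\in\mathcal C\}$.
3. For $N=\lceil T^{0.51}\rceil$ steps, play $u_t=K_1x_t+p_t$ and run Algorithm 1. A probe $v$ takes $n=\lceil\|v\|^2\rceil$ steps with $p_t=v/\sqrt n$, and its answer is $n^{-1/2}\sum_t(x_{t+1}-\widehat Fx_t)$. Idle systems use $p_t=0$.
4. Let $\widehat\Theta$ be the projection of $[\widehat F-\widehat BK_1\ \ \widehat B]$ onto $\mathcal C$. Play $u_t=K(\widehat\Theta)x_t$ until time $T$.

## 3 Bounds for Multitask System Identification

We first bound how much a trajectory can reveal about whether its system is an outlier. Following [2], let
$$\Theta_\Delta=[A_\circ-\Delta K_\circ\ \ B_\circ+\Delta].$$
For system $i$, set $v_t=u_t-K_\circ x_t$ and $y_t=x_{t+1}-A_\circ x_t-B_\circ u_t$. Under $\Theta_\Delta$ we have $y_t=\Delta v_t+w_t$. Let $\mu_h$ be the law of a $d_x\times d_u$ matrix with independent $\mathcal N(0,h/(Td_xd_u))$ entries. Define the exploration energy and the mixture likelihood ratio by
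$$E_i=\sum_{t<T}\|v_t\|^2,\qquad L_i(h)=\int\exp\Big(\sum_{t<T}\big(\langle y_t,\Delta v_t\rangle-\tfrac12\|\Delta v_t\|^2\big)\Big)\,d\mu_h(\Delta).$$

**Lemma 1 (Detecting an outlier).** *If system $i$ is honest with model $\Theta_\circ$, then for every protocol and every $h>0$,*
$$\mathbb E\big(\sqrt{L_i(h)}-1\big)^2\le29\,\mathbb E\min\{(hE_i/\Phi)^2,1\}.$$

Next, define the loss of system $i$ in the probe model as
$$\mathcal L^{(i)}=(\text{total energy of its probes})+T\|\widehat B^{(i)}-B^{(i)}\|_F^2 .$$
Put
$$R_0=S\sqrt{\frac1m+\frac{f^2}{m^2}\log(2M)},\qquad \kappa=1+\frac RS\log^2(2M).$$
The benchmark $R_0$ is at most a constant times the leading term of [1] with $\lambda=2f/m$.

**Proposition 1 (Audited identification).** *Let $R\ge R_0+\Gamma_{2f+1}(H)$. There is an ordering $i_1,i_2,\dots$ of the honest systems, depending only on their models, for which Algorithm 1 satisfies*
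$$\mathbb E\mathcal L^{(i_r)}\le C\min\{R+\kappa\epsilon^2T,\ \kappa H_r\}\qquad\text{for all }r.$$
*If $H$ is constant, step 4 may be omitted, and then $\kappa$ may be replaced by $1$.*

**Discussion.** By Lemma 1, detecting a deviation that would cost regret $h$ takes energy of order $\Phi/h$, which is what $\mathtt{Test}(h)$ spends. The form of the bound also matters. Experiments much smaller than $\Phi/h$ are inefficient because of the square, and much larger ones are inefficient because of the truncation. An experiment is thus efficient at only one scale of $h$.

## 4 Regret Analysis

**Theorem 2 (Lower bound).** *Consider an $R$-efficient protocol, where $R\ge\sqrt{dT/M}$.*

*(a) Let $H$ be a profile. If $\mathcal R_{[s]}\le H_s$ for all $s$ on every instance without adversaries, then*
$$R\ge c\,\Gamma_{\lfloor f/2\rfloor+1}(H).$$

*(b) If $\min\{\epsilon^2T,\Phi/R\}\ge CR$, then some instance without adversaries and with heterogeneity at most $\epsilon$ has $\mathcal R_{[1]}\ge c\min\{\epsilon^2T,\Phi/R\}$.*

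**Theorem 3 (Upper bound).** *Let $H$ be a profile and let $R\ge R_0+\Gamma_{2f+1}(H)$. On every instance, Algorithm 2 satisfies*
$$\mathcal R_{[s]}\le C\min\{R+\kappa\epsilon^2T,\ \kappa H_s\}\qquad\text{for all }s.$$
*If $H$ is constant, the audits may be omitted, and then $\kappa$ may be replaced by $1$.*

Since $\kappa\le2$ when $R\le S/\log^2(2M)$, these two results give Theorem 1. For a given protocol, let $V_s=\max\{S,\sup\mathcal R_{[s]}\}$, with the supremum over all instances.

**Corollary 1 (Full speed-up).** *Suppose that $M\ge2d$ and $f^2\log(2M)\le M$. Fix $a\ge C$ and consider all $a\sqrt{dT/M}$-efficient protocols. The following hold up to factors depending only on $a$ and $\Psi$.*

*(i) The smallest possible $V_s$ is*
$$\sqrt{MT}\quad\text{if }s\le f/2+1,\qquad\qquad\max\{S,\sqrt{MT}/s\}\quad\text{if }s\ge2f+2.$$

*(ii) For $f=0$, the smallest possible value of $\max_s V_s/\max\{S,\sqrt{MT}/s\}$ is $\log(M/d)$.*

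*(iii) The smallest possible worst-case regret at heterogeneity at most $\epsilon$ is $\min\{\epsilon^2T,\sqrt{MT}\}$, whenever this minimum is at least $Ca^2\sqrt{dT/M}$. One protocol attains it for all such $\epsilon$.*

**Corollary 2 (No negative transfer).** *Let $a\ge1$ and $R\ge\sqrt{dT/M}$. An $R$-efficient protocol with $V_1\le aS$ has $R\ge c\sqrt T/a$. Conversely, one protocol satisfies $\mathcal R_{[1]}\le C\min\{R_0+\sqrt T+\epsilon^2T,\ S\}$ on every instance.*

**Discussion.** At full speed-up, the heterogeneity term of [1] cannot be improved until $\epsilon\asymp(M/T)^{1/4}$. It can then be capped at $\sqrt{MT}$, a level that grows with the fleet. All but $O(f+\sqrt{M/d})$ systems can be held to the single-system rate, and this number of exceptions is necessary. By part (ii), the best guarantees for different ranks cannot all hold for one protocol.

The fleets that witness Theorem 2 are entirely honest. The dependence on $f$ comes only from the promise to remain efficient if adversaries were present.

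### 4.1 Proof Idea

For the lower bound, we plant about $s$ outliers at random, each with a deviation that would cost regret $h$. They go unnoticed unless the fleet average of the bound in Lemma 1 is at least of order $1/s$. The integral of this average against $dh/h^2$ is $2/\Phi$ times the mean exploration energy, which efficiency bounds by $CR$. This yields the sum in $\Gamma$. For the adversarial term, we plant $f+1$ outliers. Each must distinguish its situation from one in which it is nominal and the other $f$ are lying.

For the upper bound, sequential confirmation makes false alarms rare at constant expected cost. Repeating each audit at doubling tolerances makes the chance of missing a deviation decay faster than its cost grows. The adversaries can move $\bar B$, so we use an ordering of the honest systems that works for every value of $\bar B$.

## 5 Future Work

Our bounds locate the adversarial threshold only between ranks $f/2$ and $2f$. They differ by the factor $\kappa$ when the speed-up $S/R$ is below $\log^2(2M)$, and the upper bound covers only $R\ge R_0$. The protocol uses Gaussian noise, an initial model estimate, a long known horizon, and a set of adversaries fixed in advance. Allowing systems to be corrupted after they are selected for an audit may change the trade-off.

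# Appendix

## A Appendix Roadmap

Appendix B relates regret to exploration energy and gain error. Appendix C analyzes the subroutines and constructs the ordering. Appendix D proves Lemma 1 and Proposition 1. Appendix E proves the theorems and corollaries.

## B Regret Decomposition

The first lemma is a local form of the perturbation bounds in [2].

**Lemma 2.** *If $r_\circ$ is small enough in terms of $(\Theta_\circ,Q)$, then the following hold for all $\Theta=[A\ B]$ and $\Theta'$ in $\mathcal C$.*

*(a) $\|P(\Theta)\|,\|K(\Theta)\|\le C$, and $\|K(\Theta)-K(\Theta')\|_F\le C\|\Theta-\Theta'\|_F$.*

*(b) The matrix $F'=A+BK(\Theta')$ satisfies $F'^\top P_\circ F'\preceq(1-\frac1{2\Psi})P_\circ$.*

*(c) $\|K(\Theta_\Delta)-K_\circ\|_F\ge c\|\Delta\|_F$ whenever $\Theta_\Delta\in\mathcal C$.*

*Proof.* Evaluate all matrices at $\Theta_\circ$, and put $F=A+BK$ and $G=I+B^\top PB$. Then
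$$P=Q+K^\top K+F^\top PF,\qquad K=-B^\top PF .$$
The first identity gives $\|K\|^2\le\Psi$ and $F^\top PF\preceq(1-1/\Psi)P$. Hence $\sum_k\|F^k\|^2\le\Psi^2$. The second gives $F^{-1}=A^{-1}(I+BB^\top P)$, so $\|F^{-1}\|\le C$.

The map $X\mapsto X-F^\top XF$ is invertible, so $P$ and $K$ are smooth near $\Theta_\circ$ by the implicit function theorem. With $W=\dot A+\dot BK$, their derivatives satisfy
$$\dot P-F^\top\dot PF=W^\top PF+F^\top PW,\qquad G\dot K=-\dot B^\top PF-B^\top\dot PF-B^\top PW .$$
Thus $\|\dot K\|_F\le C\|\dot\Theta\|_F$. In the direction $\Theta_\Delta-\Theta_\circ$ we have $W=0$, so $\dot K=-G^{-1}\Delta^\top PF$ and $\|\dot K\|_F\ge c\|\Delta\|_F$. All three claims follow from the continuity of $P$, $K$ and their derivatives. ∎

**Lemma 3.** *For an honest system with model $\Theta\in\mathcal C$ and regret $\mathcal R$, let $e_t=u_t-K(\Theta)x_t$. Then*
$$c\,\mathbb E\sum_{t<T}\|e_t\|^2-Cd_x\ \le\ \mathcal R\ \le\ C\,\mathbb E\sum_{t\le T}\|e_t\|^2 .$$

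*Proof.* We may assume that the inputs have finite second moments, since otherwise both $\mathcal R$ and the right side are infinite. Put $P=P(\Theta)$, $J=\operatorname{tr}P$ and $\theta=1/\|P\|$. Let $\mathcal R_t$ be the regret through time $t$, and let $D_t=\mathbb E\sum_{j\le t}e_j^\top(I+B^\top PB)e_j$. Completing the square gives
$$\mathcal R_t=D_t-\mathbb E\,x_{t+1}^\top Px_{t+1},$$
which proves the upper bound. Since $c_{t+1}\ge\theta x_{t+1}^\top Px_{t+1}$, it also gives
$$\mathcal R_{t+1}\ge(1-\theta)\mathcal R_t+\theta D_t-J .$$
By induction, $\mathcal R_t\ge-J/\theta$ for all $t$. One more application gives $\mathcal R_T\ge\theta D_{T-1}-J/\theta$. ∎

**Lemma 4.** *There is a constant $c_1>0$ with the following property. If an honest system $i$ has model $\Theta_\Delta\in\mathcal C$ and $\mathbb P(E_i\le c_1T\|\Delta\|_F^2)\ge1/4$, then $\mathcal R^{(i)}\ge cT\|\Delta\|_F^2-Cd_x$.*

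*Proof.* Let $D=K(\Theta_\Delta)-K_\circ$, so that $e_t=v_t-Dx_t$. Since $\mathbb E\|Dw\|^4\le3\|D\|_F^4$, the Paley–Zygmund inequality gives $\mathbb P(\|Dw\|^2\ge\|D\|_F^2/2)\ge1/12$.

The noise is symmetric, and $\max\{\|b+z\|,\|b-z\|\}\ge\|z\|$ for all vectors $b,z$. So for $t\ge2$, the event $\|Dx_t\|^2\ge\|D\|_F^2/2$ has probability at least $1/24$ given the past. By Chebyshev's inequality for the martingale formed from these indicators, with probability at least $7/8$ it occurs for at least $T/48$ times $t<T$. In that case,
$$\sum_{t<T}\|e_t\|^2\ge\frac12\sum_{t<T}\|Dx_t\|^2-E_i\ge\frac{T\|D\|_F^2}{192}-E_i .$$
For small $c_1$, Lemma 2(c) now gives $\sum_{t<T}\|e_t\|^2\ge cT\|\Delta\|_F^2$ with probability at least $1/8$. Apply Lemma 3. ∎

## C Auxiliary Results

Given $\bar B$, write $h_i=T\|B^{(i)}-\bar B\|_F^2$.

**Lemma 5.** *If $h_i\le h$, then $\mathtt{Test}(h)$ is positive with probability at most $1/400$. If $h_i\ge3h$, it is negative with probability at most $1/400$.*

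*Proof.* Let $X$ be the statistic from one probe and put $D=B^{(i)}-\bar B$. Then
$$\mathbb E[X\mid g]=T\|Dg\|^2,\qquad \operatorname{Var}(X\mid g)=2h^2+4hT\|Dg\|^2/\sqrt{d_x}.$$
The variable $T\|Dg\|^2$ has mean $h_i$ and variance $2T^2\sum_{j\ne k}(D^\top D)_{jk}^2\le2h_i^2$. Thus $\mathbb EX=h_i$ and $\operatorname{Var}X\le2(h+h_i)^2$. In both cases $h+h_i\le4|h_i-2h|$, so Chebyshev's inequality bounds the error probability by $32/\nu=1/400$. ∎

**Lemma 6.** *(a) Suppose that each trial is positive with probability at most $1/400$ given the past. Then $\mathtt{Confirm}$ uses at most two trials in expectation and returns YES with probability at most $10^{-L}$.*

*(b) If each trial is negative with probability at most $1/400$ given the past, then $\mathtt{Confirm}$ returns NO with probability at most $1/9$.*

*Proof.* By a union bound over subsets, at least half of the first $j$ trials have the unlikely outcome with probability at most $2^j400^{-j/2}=10^{-j}$. Take $j=L$ for the probability in (a), and sum over $j$ for the other two claims. ∎

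**Lemma 7.** *Any $n$ points of a Euclidean space can be ordered as $b_1,\dots,b_n$ so that the following holds. For every point $z$ and every $r$, at least $\min\{r,n/2\}$ of the points are at distance at least $\|z-b_r\|/6$ from $z$.*

*Proof.* Let $\rho(z)$ be the smallest radius of a closed ball about $z$ that contains more than $n/2$ of the points. At least $n/2$ points are at distance at least $\rho(z)$ from $z$. Let $z_0$ minimize $\rho$, and order the points by decreasing distance from $z_0$. Two majorities intersect, so $\|z-z_0\|\le2\rho(z)$.

Put $\delta=\|z-b_r\|$. If $\|z-z_0\|\ge\delta/3$, then $\rho(z)\ge\delta/6$. Otherwise, $b_1,\dots,b_r$ are at distance at least $2\delta/3$ from $z_0$, and hence at least $\delta/3$ from $z$. ∎

## D Multitask System Identification

### D.1 Proof of Lemma 1

Put $\sigma^2=h/(Td_xd_u)$, so that $\sigma^4d_x=(h/\Phi)^2$. Define
$$\tilde v_t=v_t\,\mathbf 1\Big\{\sum_{j\le t}\|v_j\|^2\le\Phi/h\Big\},\qquad \tilde E=\sum_{t<T}\|\tilde v_t\|^2\le\min\{E_i,\Phi/h\}.$$
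The vector $\tilde v_t$ is determined before $y_t=w_t$ is drawn. Write $L=L_i(h)$, and let $\tilde L$ be the same integral with $\tilde v_t$ in place of $v_t$. Both have mean one. Set $Z_t=\sum_{j\le t}y_j\tilde v_j^\top$ and $\Sigma_t=I+\sigma^2\sum_{j\le t}\tilde v_j\tilde v_j^\top$.

By Gaussian conjugacy, $\tilde L$ is the product over $t$ of the density ratios, evaluated at $y_t$, of $\mathcal N(b_t,(1+a_t)I)$ to $\mathcal N(0,I)$, where
$$b_t=\sigma^2Z_{t-1}\Sigma_{t-1}^{-1}\tilde v_t,\qquad a_t=\sigma^2\tilde v_t^\top\Sigma_{t-1}^{-1}\tilde v_t .$$
For $a\ge0$ we have $\mathrm{KL}(\mathcal N(0,I)\,\|\,\mathcal N(b,(1+a)I))\le\|b\|^2/2+d_xa^2/4$. Therefore
$$-\mathbb E\log\tilde L\le\frac{\sigma^4}2X+\frac{\sigma^4d_x}4Y,\qquad X=\mathbb E\sum_{t<T}\|Z_{t-1}\|_F^2\|\tilde v_t\|^2,\quad Y=\mathbb E\tilde E^2 .$$
Both $X$ and $Y$ are finite because of the truncation.

For fixed $Z,v$ and standard Gaussian $w$,
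$$\mathbb E\|Z+wv^\top\|_F^4=\|Z\|_F^4+2d_x\|Z\|_F^2\|v\|^2+4\|Zv\|^2+(d_x^2+2d_x)\|v\|^4 .$$
Summing over time gives $\mathbb E\|Z_{T-1}\|_F^4\le6d_xX+3d_x^2Y$. The Cauchy–Schwarz inequality and Doob's $L^4$ inequality then give
$$X^2\le Y\,\mathbb E\max_t\|Z_t\|_F^4\le4Y(6d_xX+3d_x^2Y).$$
Hence $X\le25d_xY$. Using $2-2\sqrt z\le-\log z$, we obtain
$$\mathbb E(\sqrt{\tilde L}-1)^2\le-\mathbb E\log\tilde L\le13(h/\Phi)^2Y .$$

Outside the event $\mathcal B=\{E_i>\Phi/h\}$, we have $L=\tilde L$. Since $2z\le3+(z-1)^2$,
$$\mathbb E(\sqrt L-1)^2=2-2\mathbb E\sqrt L\le2-2\mathbb E\sqrt{\tilde L}+2\mathbb E\big[\sqrt{\tilde L}\,\mathbf 1_{\mathcal B}\big]\le2\,\mathbb E(\sqrt{\tilde L}-1)^2+3\,\mathbb P(\mathcal B).$$
Both $(h/\Phi)^2Y$ and $\mathbb P(\mathcal B)$ are at most $\mathbb E\min\{(hE_i/\Phi)^2,1\}$, which proves the lemma. ∎

### D.2 Proof of Proposition 1

Leaving the pool costs at most $S+Td/S=2S$ in expectation. If $s_0>m/2$, then $m<2\nu$ or $f/m\ge1/5$, so $R\ge R_0\ge cS$. The claim therefore holds whenever step 1 applies. Assume from now on that it does not.

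**Pooling.** Fix $m$ honest systems, and let $D$ be the diameter of their reports. The set selected by the server also has diameter at most $D$. The two sets intersect, and each has at most $f$ members outside the other. Their averages therefore differ by at most $2fD/m$.

If $N_i$ is the noise in report $i$, then $D\le\epsilon+2\max_i\|N_i\|_F$. Gaussian concentration gives $\mathbb E\max_i\|N_i\|_F^2\le C(d/R)\log(2M)$. The average of the $m$ noises has mean square $d/(mR)$, and projection cannot increase the distance to an honest $B^{(i)}$. So $h_{\max}=\max_{i\in\mathcal H}h_i$ satisfies
$$\mathbb Eh_{\max}\le C(\epsilon^2T+R_0^2/R)\le C(\epsilon^2T+R).\tag{1}$$
Also $h_{\max}\le T$. We now condition on everything up to the broadcast of $\bar B$.

**Polls.** Let $s\ge s_0$ and $h\ge S$. Suppose that $h_{\max}\le S$. The number of YES reports in $\mathtt{Poll}(s,h)$ is at most the number of selected adversaries plus the number of honest YES reports. By Lemmas 5 and 6, this is a sum of independent Bernoulli variables with mean at most
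$$\nu f/s+M10^{-L_1}\le0.51\nu .$$
By Chebyshev's inequality, the poll is positive with probability at most $32/\nu=1/400$.

Suppose instead that some $s$ honest systems have $h_j\ge3h$. The number of YES reports from these systems has mean at least $8\nu/9$ and variance at most $\nu$. The poll is then negative with probability at most $32/\nu$. Both bounds hold given the past and for every adversarial strategy.

**Cost of checking.** We have
$$\frac\Phi{H_{s_0}}+\sum_{s\text{ audited}}\frac\Phi{sH_{8s}}\le CR.\tag{2}$$
Indeed, the first term is at most $\nu^2\Gamma_{2f+1}(H)$. For $16s\le M$, use $1/(sH_{8s})\le32\sum_{8s\le r<16s}1/(r^2H_r)$. The remaining terms sum to at most $32\sqrt T/M\le32R$, because $H_r\ge S$.

If $h_{\max}\le S$, every call to $\mathtt{Confirm}$ by the server or an honest system uses at most two trials in expectation. Summing (2) with the weights $2^{-k}$, each honest system spends expected energy at most $CR$ in steps 3 and 4. It leaves the pool with probability at most
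$$\sum_k\big(10^{-k-L_0}+M10^{-k-L_1}\big)\le CR/S,$$
where we used $10^{-L_1}\le(2M)^{-3}$ and $R/S\ge M^{-1/2}$.

For arbitrary $h_{\max}$, we use the maximal numbers of trials. A system is still selected in each poll with probability $\nu/s$, so its expected energy in steps 3 and 4 is at most $CR(L_0+L_1^2)\le C\kappa S$. Combining the two cases, the conditional expected loss of system $i$ is at most
$$CR+C\kappa\min\{S,h_{\max}\}+h_i\,\mathbb P(i\text{ stays in the pool}).\tag{3}$$
With (1), this proves the bound $C(R+\kappa\epsilon^2T)$.

**Cost of staying.** Order the honest matrices $B^{(i)}$ by Lemma 7, and let $i=i_r$. We may assume $H_r<\infty$. Let $n$ be the number of integers $k\ge0$ with $108\cdot2^kH_r\le h_i$. The algorithm uses all these values of $k$, and $h_i<108\cdot2^nH_r$.

If $r\le s_0$, then $H_{s_0}\le H_r$. Each of the $n$ corresponding self-checks returns NO with conditional probability at most $1/9$.

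If $r>s_0$, let $s$ be the largest audited size with $s\le\min\{r,m/2\}$. Since $r\le M<2m$, we have $8s>r$, and so $H_{8s}\le H_r$. By Lemma 7 with $z=\bar B$, at least $s$ honest systems have $h_j\ge h_i/36$. Each of the $n$ corresponding audits therefore returns NO with conditional probability at most $1/9$.

In either case, the last term of (3) is at most $108(2/9)^nH_r$. Since $R\le S\le H_r$, the bound $C\kappa H_r$ follows. If $H$ is constant, the self-check argument covers every $r$, and omitting the audits removes the term $RL_1^2$. ∎

## E Regret Analysis

### E.1 Proof of Theorem 2

Under $\mu_h$, the variable $T\|\Delta\|_F^2/h$ has law $\chi^2_p/p$, where $p=d_xd_u$. Markov's inequality and the Chernoff bound $\mathbb P(\chi_p^2\le zp)\le(ez)^{p/2}$ give absolute constants $c_2,C_2$ such that
$$\mu_h\big(c_2h\le T\|\Delta\|_F^2\le C_2h\big)\ge0.99.\tag{4}$$

Call the law of a run a *reference law for $i$* if system $i$ is honest, at most $f$ systems are adversarial, and all honest models equal $\Theta_\circ$. Note that $R\ge T^{5/12}$, which exceeds any required constant multiple of $d_x$. Efficiency and Lemma 3 thus give $\mathbb EE_i\le CR$ under every reference law.

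Every nonnegative variable $L$ satisfies
$$\mathbb P(L<0.95)\le1600\,\mathbb E(\sqrt L-1)^2.\tag{5}$$
Combine this with Lemma 1, the inequality $\min\{z^2,1\}\le z$, and Markov's inequality for $E_i$. We obtain constants $C_3\ge1\ge c_3>0$ such that, whenever
$$C_3R\le h\le c_3\Phi/R,\tag{6}$$
every reference law for $i$ satisfies
$$\mathbb P\big(E_i\le c_1c_2h,\ L_i(h)\ge0.95\big)\ge0.98.\tag{7}$$
In Steps 1–3, $h$ satisfies (6).

**Step 1: unnoticed outliers have large regret.** Consider a random fleet without adversaries. Some systems are *outliers*, with models $\Theta_{\Delta_i}$ for independent $\Delta_i\sim\mu_h$, and the others have model $\Theta_\circ$. Suppose that every possible outlier $i$ satisfies
$$\Pr(E_i\le c_1c_2h\mid i\text{ is an outlier})\ge0.85.\tag{8}$$

Condition on $i$ being an outlier. By Markov's inequality, with probability at least $0.8$ over the fleet, the event in (8) has probability at least $1/4$ given the fleet. Since $h\le\sqrt{MT}$, the probability that some model lies outside $\mathcal C$ is at most $CMh/(Tr_\circ^2)\le0.01$. By (4) and Lemma 4, with probability at least $3/4$,
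$$\text{all models lie in }\mathcal C,\qquad T\|\Delta_i\|_F^2\le C_2h,\qquad \mathcal R^{(i)}\ge c_4h,\tag{9}$$
for a constant $c_4>0$. Hence, in some fleet, the number of outliers satisfying (9) is at least three quarters of the expected number of outliers.

**Step 2: at most $f+1$ outliers.** Let the outliers be $1,\dots,k$, where $k\le f+1$. Fix $i\le k$ and the models of the other outliers. The run in which $i$ instead has model $\Theta_\circ$ follows a reference law for $i$, because the other $k-1$ outliers can be simulated by adversaries. Drawing $\Delta_i$ from $\mu_h$ multiplies this law by $L_i(h)$. So (7) implies (8).

With $k=1$, Step 1 gives a fleet with squared heterogeneity at most $Ch/T$ and $\mathcal R_{[1]}\ge c_4h$. Taking $h=c\min\{\epsilon^2T,\Phi/R\}$ proves part (b). With $k=f+1$, Step 1 gives a fleet with
$$\mathcal R_{[\lfloor f/2\rfloor+1]}\ge c_4h.\tag{10}$$

**Step 3: randomly placed outliers.** Let $\mathbb P$ be the law under which all $M$ systems are honest with model $\Theta_\circ$. Define the nondecreasing function
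$$g(h)=\frac1M\sum_{j=1}^M\mathbb E\min\{(hE_j/\Phi)^2,1\}.$$
Fix an integer $s\le M/4$, and make each system an outlier independently with probability $\pi=2s/M$. Changing the model of one system changes only its own transition densities. So, given that $i$ is an outlier, the run has density $L_i(h)\Lambda_i$ with respect to $\mathbb P$, where
$$\Lambda_i=\prod_{j\ne i}\big(1-\pi+\pi L_j(h)\big)$$
is itself a probability density.

For $\pi\le1/2$ and $z\ge0$,
$$\pi(z-1)-\log(1-\pi+\pi z)\le5\pi(\sqrt z-1)^2 .$$
To check this, use $x-\log(1+x)\le\min\{x^2,|x|\}$ for $x\ge-1/2$, and treat $z\le4$ and $z>4$ separately. Since $\mathbb EL_j(h)=1$, Lemma 1 gives
$$\mathbb E(\sqrt{\Lambda_i}-1)^2\le-\mathbb E\log\Lambda_i\le145\,\pi Mg(h)=290\,s\,g(h).$$
This calculation does not require the $L_j(h)$ to be independent.

If $s\,g(h)\le c_5$ for a small absolute constant $c_5$, then (5) gives $\mathbb P(\Lambda_i<0.95)\le0.01$. Together with (7), this shows that the left side of (8) is at least $0.95^2\cdot0.97>0.85$. By Step 1,
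$$s\,g(h)\le c_5\quad\Longrightarrow\quad\mathcal R_{[s]}\ge c_4h\ \text{ on some instance without adversaries}.\tag{11}$$

**Step 4: adding the scales.** We prove part (a). Since $\Gamma_k(H)\le3\sqrt T$, we may assume $R\le S$. Put $b=\max\{C_3,2/c_4\}$. Then $h=bH_s$ satisfies the first inequality in (6), and $c_4h>H_s$ whenever $H_s$ is finite.

For $s=\lfloor f/2\rfloor+1$, the second inequality in (6) must fail, by (10). Hence $\Phi/H_{\lfloor f/2\rfloor+1}\le CR$.

It remains to bound $\sum_s\Phi/(s^2H_s)$. The indices with $bH_s>c_3\Phi/R$ contribute at most $CR$. Those with $s>M/4$ contribute at most $C\sqrt T/M\le CR$. Let $I$ be the set of remaining indices. By (11), $g(bH_s)>c_5/s$ for every $s\in I$. Considering the smallest index in the following sum, we get, for every $h>0$,
$$\sum_{s\in I:\ bH_s\le h}\frac1{s^2}\le\frac2{c_5}\,g(h).$$
Multiply by $h^{-2}$ and integrate. Since $\int_0^\infty\min\{(hz)^2,1\}h^{-2}\,dh=2z$,
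$$\sum_{s\in I}\frac1{bs^2H_s}\le\frac2{c_5}\int_0^\infty\frac{g(h)}{h^2}\,dh=\frac4{c_5M\Phi}\sum_{j=1}^M\mathbb EE_j\le\frac{CR}\Phi .$$
This proves part (a). ∎

### E.2 Proof of Theorem 3

In this proof, $O_\circ(\cdot)$ hides constants that depend on $(\Theta_\circ,Q,r_\circ)$ and on a fixed moment order $q\ge2$. They do not depend on $M$, $f$ or the instance.

**Timing and moments.** Each test probe has energy at most $\Phi/S=\sqrt T$, and systems probe in parallel. So Algorithm 1 needs at most $O_\circ(\sqrt T\log^4T)\le N$ steps. Every gain used has the form $K(\Theta')$ with $\Theta'\in\mathcal C$, and $\|p_t\|\le1$. Lemma 2(b) therefore gives $\|x_t\|_{L^q}=O_\circ(1)$, uniformly in $t$.

**Least squares.** The regressor $z_t$ is $(x_t,u_t)$ in phase 1 and $x_t$ in phase 2. For $t\ge2$, its second moment given the history through $z_{t-1}$ is at least $cI$. Over a phase of length $n$, Burkholder's inequality bounds the $L^q$ norms of
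$$\sum_tw_tz_t^\top\qquad\text{and}\qquad\sum_t\big(z_tz_t^\top-\mathbb E[z_tz_t^\top\mid\text{past}]\big)$$
by $O_\circ(\sqrt n)$. Thus $\sum_tz_tz_t^\top\succeq cnI$ except with probability $O_\circ(n^{-q/2})$. On the exceptional event, the projection bounds the error. Hence
$$\|\Theta_1-\Theta\|_{L^q}=O_\circ(T^{-0.2}),\qquad\|\widehat F-F_1\|_{L^q}=O_\circ(T^{-0.4}).\tag{12}$$

**Regret.** We bound $\mathbb E\sum_t\|e_t\|^2$ and apply Lemma 3. By (12), phases 1 and 2 contribute $O_\circ(T^{0.4})$. Phase 3 contributes at most twice the expected probe energy, plus $O_\circ(NT^{-0.4})$.

In phase 4, the state is a geometrically decaying initial term plus a centered Gaussian term with conditional covariance at most $CI$. This phase contributes at most $CT\,\mathbb E\|K(\widehat\Theta)-K(\Theta)\|_F^2+O_\circ(1)$. Since $A=F_1-BK_1$, Lemma 2(a) gives
$$\|K(\widehat\Theta)-K(\Theta)\|_F\le C\big(\|\widehat B-B\|_F+\|\widehat F-F_1\|_F\big).$$
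Altogether,
$$\mathcal R^{(i)}\le C\,\mathbb E\mathcal L^{(i)}+O_\circ(T^{0.4}).\tag{13}$$

**Comparison with the probe model.** In phase 3,
$$x_{t+1}-\widehat Fx_t=Bp_t+w_t+b_t,\qquad b_t=(F_1-\widehat F)x_t .$$
Let $\mathbb P$ be the law of the run, and define $\mathbb Q$ by
$$\log\frac{d\mathbb Q}{d\mathbb P}=-\sum_{i,t}\Big(\langle b^{(i)}_t,w^{(i)}_t\rangle+\tfrac12\|b^{(i)}_t\|^2\Big),$$
where the sum runs over honest systems and the steps of phase 3. Under $\mathbb Q$, the vectors $w_t^{(i)}+b_t^{(i)}$ are independent standard Gaussians given the past, and the protocol's random choices keep their conditional laws. Algorithm 1 thus runs exactly in the probe model, so Proposition 1 bounds $\mathbb E_{\mathbb Q}\mathcal L^{(i)}$.

By (12), Burkholder's inequality and $M\le T^{1/6}$, the log-density has $L^q(\mathbb P)$ norm
$$O_\circ\big(\sqrt{MN}\,T^{-0.4}+MNT^{-0.8}\big)=O_\circ(T^{-0.06}).$$
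Taking $q=18$ gives $\mathbb P(d\mathbb Q/d\mathbb P<1/2)=O_\circ(1/T)$. Since $0\le\mathcal L^{(i)}\le2T$,
$$\mathbb E\mathcal L^{(i)}\le2\,\mathbb E_{\mathbb Q}\mathcal L^{(i)}+O_\circ(1).$$

Substitute this into (13). The remainder is at most $T^{5/12}\le\min\{R,S\}$ for $T\ge T_0$, so
$$\mathcal R^{(i_r)}\le C\min\{R+\kappa\epsilon^2T,\ \kappa H_r\}.$$
The right side is nonincreasing in $r$, so it also bounds $\mathcal R_{[r]}$. The statement for constant $H$ follows in the same way. ∎

### E.3 Proofs of the Corollaries

**Corollary 1.** Write $R_*=\sqrt{dT/M}$, so that $\Phi/R_*=\sqrt{MT}\ge S$. The hypothesis on $f$ gives $R_0\le3R_*$. Whenever $\Gamma_{2f+1}(H)\le CR_*$, Theorem 3 applies with $\kappa\le C$ and gives a $CR_*$-efficient protocol with $V_s\le CH_s$. For the lower bounds, we apply Theorem 2(a) with $H=V$.

(i) For $s\le f/2+1$, the first term of $\Gamma$ gives $V_s\ge(c/a)\sqrt{MT}$. The constant profile $\sqrt{MT}$ gives the matching upper bound.

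For $s\le M/2$, the terms with $s\le r<2s$ give $aR_*\ge c\Phi/(sV_s)$. For $s>M/2$, we have $\sqrt{MT}/s\le2S$. This proves the second lower bound. For the upper bound with $s\ge2f+2$, take $H_r=\sqrt{MT}$ for $r<s$ and $H_r=\max\{S,\sqrt{MT}/s\}$ for $r\ge s$. Then $\Gamma_{2f+1}(H)\le5R_*$.

(ii) If the ratio is at most $\gamma$, then $aR_*\ge(cR_*/\gamma)\sum_{s\le\sqrt{M/d}}1/s$. Hence $\gamma\ge(c/a)\log(M/d)$. Conversely, take $H_s=\gamma\max\{S,\sqrt{MT}/s\}$ with $\gamma=1+\log(M/d)$. Then
$$\Gamma_1(H)\le\frac{R_*}\gamma\Big(1+\sum_s\min\Big\{\frac1s,\frac{\sqrt{M/d}}{s^2}\Big\}\Big)\le CR_* .$$

(iii) Apply Theorem 2(b), and Theorem 3 with the constant profile $\sqrt{MT}$. ∎

**Corollary 2.** The constant profile $H_s=aS$ has price between $\sqrt T/a$ and $3\sqrt T/a$ at every index. The first claim follows from Theorem 2(a). The second follows from Theorem 3 with $a=1$ and $R=R_0+3\sqrt T$. ∎
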